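# Primary Control Effort in Inhomogeneous Linearized Power Networks: A Sharp Error Exponent for Noise on Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primary control effort under colored noise, measured relative to the mean frequency, is known in closed form when all nodes of a grid have the same damping-to-inertia ratio. Tyloo and Jacquod observed numerically that, for fast noise on a generator, their expression stays accurate in a grid with inertialess consumers, and they asked why. We determine how far this agreement extends. We consider linearized, lossless swing dynamics with nonnegative line weights and arbitrary damped, inertialess consumers. Generators have damping rates at least $\gamma$ and local oscillation frequencies at most $Q\gamma$. At fixed correlation time, for a generator holding a share at most $\delta$ of the generators' inertia and damping, the worst-case normalized error is $\delta^{\alpha_*(Q)}$ up to logarithmic factors. The exponent is explicit. It equals $1$ exactly when $Q\le 1/\sqrt2$ and is about $1.439/Q$ for large $Q$. The same exponent governs the error of Kron reduction in the limit of short correlation time. Averaged over the $n$ generators, the error is at most $3(1+Q)/n$. The agreement is thus typical in large grids, but can set in very slowly at individual generators.

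## I. Introduction

Renewable generation adds fluctuations to electric power grids and changes their distribution of inertia and damping [1]. The consequences are often assessed with quadratic performance metrics, one of which is the primary control effort [2]. Closed-form evaluations usually require a uniform damping-to-inertia ratio [3]–[5]. Real grids violate this assumption, since their consumer nodes have damping but no inertia [6].

Under the uniform-ratio assumption, Tyloo and Jacquod [7] computed the primary control effort, relative to the mean frequency, for exponentially correlated noise. They then simulated the IEEE 118-Bus test case with inertialess consumers. For short correlation times their formula failed for noise on consumers, but remained accurate for noise on generators. They asked for an explanation, noting that it might justify the use of Kron-reduced networks.

Several works bear on this question. Poolla, Bolognani and Dörfler [2] showed that the white-noise effort depends only on the inertia of the disturbed node, provided all nodes have inertia and the mean frequency is not subtracted. The difficulty therefore lies in the mean frequency, which couples to the network modes once the ratio is not uniform. Pagnier and Jacquod [8] treat weak inhomogeneity perturbatively. Paganini and Mallada [3] recover a single aggregate machine in the limit of high connectivity. Pagnier, Delabays and Tyloo [9] analyze Kron reduction [10] under noise, assuming that the eliminated nodes are very fast. We know of no sharp estimate of the error as a function of grid size.

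In this manuscript we obtain one for linearized, lossless dynamics. We assume a lower bound $\gamma$ on the generators' damping rates and an upper bound $\Omega=Q\gamma$ on their local oscillation frequencies. The topology and the consumers are unrestricted. For $n$ generators of comparable size and a fixed correlation time, the results are as follows.

- At every generator the error is at most $n^{-\alpha_*(Q)}$, up to constant and logarithmic factors.
- This exponent cannot be improved. For $Q>1/\sqrt2$ it is attained even if all generators have the same ratio and a single consumer holds an arbitrarily small fixed fraction of the damping. At $Q=10$, a local damping ratio of 5%, one has $\alpha_*\approx0.14$.
- The error is $O(1/n)$ on average over the generators. It is also $O(1/n)$ at any generator around which the grid grows at most quadratically, if the consumers' relaxation rates are bounded.

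The upper bound is an $\ell^p$ estimate. Reducing such estimates to two-point inequalities is a known technique for symmetric Markov generators [11], [12], and the ellipses that appear below are the classical $\ell^p$ spectra of homogeneous trees [13]. Eliminating damped consumers produces complex couplings, which those results do not cover. Our main technical step shows that passivity prevents these couplings from lowering the exponent.

Section II fixes notation. Section III introduces the model and an exact expression for the error. Section IV states the main result and proves the upper bounds. Section V constructs the networks that attain them, and Section VI concludes.

## II. Mathematical Notation

We write $\mathbf v^\top$ and $\mathbf v^*$ for the transpose and conjugate transpose of $\mathbf v$. The all-ones vector is $\mathbf 1$, the $g$-th unit vector is $\hat e^g$, and $\mathrm i^2=-1$. Expectations are written $\mathrm E[\cdot]$. The positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

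## III. Power Grids and their Response to Noise on a Generator

### A. Linearized swing dynamics with inertialess consumers

A grid is a finite connected graph with Laplacian $\mathbb L$ and symmetric weights $b_{jl}\ge0$. The weights include the cosines of the operating angle differences. The nodes are divided into a set $\mathcal G$ of $n\geq 1$ generators, with inertia $m_j>0$, and a possibly empty set $\mathcal C$ of consumers, with $m_j=0$. Every node has damping $d_j>0$. We set $\mathbf M=\mathrm{diag}\{m_j\}$, $\mathbf D=\mathrm{diag}\{d_j\}$, $m_\Sigma=\sum_j m_j$ and $d_\Sigma=\sum_j d_j$.

With noise on generator $g$, the angle deviations $\boldsymbol\theta$ and frequency deviations $\boldsymbol\omega=\dot{\boldsymbol\theta}$ obey

$$
\mathbf M\dot{\boldsymbol\omega}+\mathbf D\boldsymbol\omega+\mathbb L\boldsymbol\theta=\xi(t)\,\hat e^g ,\qquad \mathrm E[\xi(t)\xi(t')]=e^{-|t-t'|/\tau_0}, \tag{1}
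$$

where $\xi$ is stationary with zero mean.

Fix $\gamma,\Omega>0$ and let $Q=\Omega/\gamma$. We call a grid *admissible* if

$$
d_j\ge\gamma m_j\quad\text{and}\quad \mathbb L_{jj}\le\Omega^2m_j\qquad\text{for all } j\in\mathcal G. \tag{2}
$$

No further condition is placed on consumer damping or on lines between consumers. We write $\mu_g=m_g/m_\Sigma$ and define the *share* of generator $g$ as

$$
\delta_g=\max\Big\{\mu_g,\ d_g\Big/\sum_{j\in\mathcal G}d_j\Big\}.
$$

### B. Primary control effort and the homogeneous theory

The performance metric of Ref. [7] is the stationary expectation

$$
\mathcal P_g=\mathrm E\Big[\sum_j d_j(\omega_j-\omega_{\rm av})^2\Big],\qquad \omega_{\rm av}=\frac1{d_\Sigma}\sum_j d_j\omega_j . \tag{3}
$$

Contributions of independent noise sources add. If $d_j/m_j$ is the same at all nodes, then [7, Eq. (9)] states that $\mathcal P_g$ equals

$$
\mathcal P_g^{\rm hom}=\big[(\mathbf M/\tau_0+\mathbf D+\tau_0\mathbb L)^{-1}\big]_{gg}-\frac{\tau_0}{m_\Sigma+\tau_0d_\Sigma}. \tag{4}
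$$

Here we have written their sum over the eigenmodes of $\mathbf D^{-1/2}\mathbb L\mathbf D^{-1/2}$ as a matrix inverse, minus the zero mode. In this form it is defined for every grid. As $\tau_0\to0$, it reduces to their short correlation time formula $\tau_0(1/m_g-1/m_\Sigma)$.

We measure the error in units of the white-noise effort $\tau_0/m_g$:

$$
\varepsilon_g=\frac{m_g}{\tau_0}\big(\mathcal P_g^{\rm hom}-\mathcal P_g\big). \tag{5}
$$

The case $\tau_0=0$ is understood as a limit.

Let $\mathbf Z(s)=(s\mathbf M+\mathbf D+\mathbb L/s)^{-1}$ and $\mathbf x(\nu)=\mathbf Z(\mathrm i\nu)\mathbf D\mathbf 1$. With $s=\mathrm i\nu$, this vector solves

$$
(s^2\mathbf M+s\mathbf D+\mathbb L)\,\mathbf x=s\mathbf D\mathbf 1 . \tag{6}
$$

The next statement is the usual power balance combined with reciprocity.

**Proposition III.1.** *For every grid,*

$$
\mathcal P_g=Z_{gg}(1/\tau_0)-\frac{\tau_0}{m_g}\rho_g(\tau_0),\qquad 
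\rho_g(\tau_0)=\frac{m_g}{\pi d_\Sigma}\int_{-\infty}^{\infty}\frac{|x_g(\nu)|^2}{1+\nu^2\tau_0^2}\,\mathrm d\nu . \tag{7}
$$

*Consequently,*

$$
\varepsilon_g=\rho_g(\tau_0)-\frac{m_g}{m_\Sigma+\tau_0d_\Sigma},\qquad |\varepsilon_g|\le\max\{\rho_g(0),\mu_g\}. \tag{8}
$$

*Moreover,*

$$
\frac{\tau_0}{m_g+\tau_0d_g+\tau_0^2\mathbb L_{gg}}\le Z_{gg}(1/\tau_0)\le\frac{\tau_0}{m_g+\tau_0d_g}. \tag{9}
$$

*Proof.* For $\mathrm{Re}\,s\ge0$ and $s\ne0$, the Hermitian part of $\mathbf Z(s)^{-1}$ is at least $\mathbf D$. The rational function $\mathbf Z$ is therefore bounded and analytic on the closed right half-plane. On the imaginary axis that Hermitian part equals $\mathbf D$, so $2\mathbf Z^*\mathbf D\mathbf Z=\mathbf Z+\mathbf Z^*$. The noise has spectral density $2\tau_0/(1+\nu^2\tau_0^2)$, and Poisson's formula gives

$$
\mathrm E[\boldsymbol\omega^\top\mathbf D\boldsymbol\omega]=\frac1\pi\int\frac{\tau_0\,\mathrm{Re}\,Z_{gg}(\mathrm i\nu)}{1+\nu^2\tau_0^2}\,\mathrm d\nu=Z_{gg}(1/\tau_0).
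$$

The sum in (3) equals $\boldsymbol\omega^\top\mathbf D\boldsymbol\omega-(\mathbf 1^\top\mathbf D\boldsymbol\omega)^2/d_\Sigma$. Since $\mathbf Z$ is symmetric, the frequency response from $\xi$ to $\mathbf 1^\top\mathbf D\boldsymbol\omega$ is $x_g$. This proves (7), and (8) follows.

The lower bound in (9) is the inequality $(\mathbf B^{-1})_{gg}\ge1/B_{gg}$ for positive definite $\mathbf B$. The upper bound holds because $\mathbb L$ is positive semidefinite. ∎

*Remark 1: By (9), $\varepsilon_g$ is comparable to the relative error of (4) when $\tau_0\Omega$ and $\tau_0d_g/m_g$ are bounded and $\mu_g$ is small. Our results concern large grids at fixed $\tau_0$. They do not address the limit $\tau_0\to\infty$ on a fixed grid.*

## IV. Dynamical Parameters and Accuracy of the Homogeneous Theory

### A. The error exponent

For $0\le\alpha<1$, $\beta\ge0$ and real $k$, let

$$
\lambda(\alpha,\beta,k)=1-\frac{\cosh(\alpha\beta+\mathrm ik)}{\cosh\beta}. \tag{10}
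$$

For $A>B>0$, the maximum of $\sin^2k/(A-B\cos k)$ is $2/(A+\sqrt{A^2-B^2})$, and it is attained in $(0,\pi)$. For $\beta>0$ this gives

$$
f(\alpha,\beta):=\max_k\frac{(\mathrm{Im}\,\lambda)^2}{\mathrm{Re}\,\lambda}
=\frac{2\sinh^2\alpha\beta}{\cosh\beta\,\Big(\cosh\beta+\sqrt{\cosh^2\beta-\cosh^2\alpha\beta}\Big)} . \tag{11}
$$

We extend the last expression to $\alpha=1$ and set $F(\alpha)=\sup_{\beta>0}f(\alpha,\beta)$.

As $\beta\to0$ or $\beta\to\infty$, $f$ tends to zero, uniformly for $\alpha$ in compact subsets of $[0,1)$. Hence $F$ is continuous there and the supremum is attained. The ratio $f(\alpha,\beta)/\alpha^2$ increases with $\alpha$, and $f(1,\beta)=2\tanh^2\beta$. It follows that $F(\alpha)/\alpha^2$ is nondecreasing, and that $F$ increases strictly and continuously from $F(0)=0$ to $F(1)=2$. Define

$$
\alpha_*(Q)=\begin{cases}1,& Q\le1/\sqrt2,\\[2pt] F^{-1}(Q^{-2}),& Q>1/\sqrt2 .\end{cases} \tag{12}
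$$

**Proposition IV.1 (main result).** *Fix $\gamma,\Omega>0$ and $\tau_0\ge0$. Let $\mathcal E(\delta)$ be the supremum of $|\varepsilon_g|$ over all admissible grids and all generators with $\delta_g\le\delta$. For all sufficiently small $\delta$,*

$$
\frac{c\,\delta^{\alpha_*}}{\sqrt{\ln(1/\delta)}}\ \le\ \mathcal E(\delta)\ \le\ C\,\delta^{\alpha_*}\ln^2(1/\delta). \tag{13}
$$

*Here $C$ depends only on $Q$, and $c>0$ depends only on $\gamma$, $\Omega$ and $\tau_0$.*

The Kron-reduced grid keeps the generators with their parameters $m_j,d_j$, discards the consumers, and replaces $\mathbb L$ by its Schur complement on $\mathcal G$. Let $\mathcal P_g^{\rm Kron}$ be the metric (3) on that grid.

**Corollary 1.** *For all sufficiently small $\delta$, every admissible grid and every generator with $\delta_g\le\delta$ satisfy*

$$
\frac{m_g}{\tau_0}\big|\mathcal P_g-\mathcal P_g^{\rm Kron}\big|\le\Omega^2\tau_0^2+C\,\delta^{\alpha_*}\ln^2(1/\delta). \tag{14}
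$$

*In the limit $\tau_0\to0$, the exponent $\alpha_*$ cannot be increased.*

We prove the upper bounds next and the lower bounds in Section V-A.

*Remark 2: As $\alpha\to0$, the ratio $F(\alpha)/\alpha^2$ tends to $4\max_\beta\beta^2/(1+e^{2\beta})\approx0.4828$. The maximizer solves $\beta=1+e^{-2\beta}$. Hence $Q\,\alpha_*(Q)\to1.4391\ldots$ as $Q\to\infty$.*

*Remark 3: When $Q\le1/\sqrt2$, every generator satisfies $d_j^2\ge2m_j\mathbb L_{jj}$. The same inequality appears in Ref. [14] as a stability certificate for lossy grids.*

### B. Upper bound for arbitrary topology

Since $\mathbf x(-\nu)=\overline{\mathbf x(\nu)}$, we take $\nu>0$ and $s=\mathrm i\nu$. By (6), the vector $\mathbf u=\mathbf 1-\mathbf x$ solves

$$
(s^2\mathbf M+s\mathbf D+\mathbb L)\,\mathbf u=s^2\mathbf M\mathbf 1 . \tag{15}
$$

The right-hand side vanishes on the consumers, which lets us eliminate them.

**Lemma 1.** *There is a complex symmetric matrix $\mathbf T=\mathbf T(\nu)$, indexed by $\mathcal G$, with*

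$$
\sum_l|T_{jl}|\le\mathbb L_{jj}\ \text{ for all } j,\qquad \mathrm{Im}(\mathbf v^*\mathbf T\mathbf v)\le0\ \text{ for all }\mathbf v, \tag{16}
$$

*such that, for $j\in\mathcal G$,*

$$
(\mathbb L_{jj}-\nu^2m_j+\mathrm i\nu d_j)\,u_j-\sum_{l\in\mathcal G}T_{jl}u_l=-\nu^2m_j . \tag{17}
$$

*If the grid is admissible, then*

$$
\rho_g(0)\le\frac{2m_g}{\pi d_\Sigma}\int_0^{2\Omega}|x_g|^2\,\mathrm d\nu+(2+Q)\frac{d_g}{d_\Sigma}. \tag{18}
$$

*Proof.* Given $\mathbf v$ on $\mathcal G$, extend it to $\tilde{\mathbf v}$ by solving

$$
(\mathbb L_{jj}+sd_j)\tilde v_j=\sum_lb_{jl}\tilde v_l,\qquad j\in\mathcal C .
$$

Since $|\mathbb L_{jj}+sd_j|>\mathbb L_{jj}$, a nonzero maximum of $|\tilde v_j|$ cannot occur at a consumer. The extension is thus unique, hence exists, and $\max|\tilde v_j|=\max|v_j|$.

Define $(\mathbf T\mathbf v)_j=\sum_lb_{jl}\tilde v_l$ for $j\in\mathcal G$. Then $|(\mathbf T\mathbf v)_j|\le\mathbb L_{jj}\max|v_l|$ for all $\mathbf v$, which is the row-sum bound. Equation (17) is row $j$ of (15).

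Let $\mathbf D_{\mathcal C}$ be $\mathbf D$ with its generator entries set to zero. The matrix $\mathrm{diag}\{\mathbb L_{jj}\}-\mathbf T$ is the Schur complement of $\mathbb L+s\mathbf D_{\mathcal C}$ on $\mathcal G$, so it is symmetric. Its quadratic form at $\mathbf v$ is $\tilde{\mathbf v}^*(\mathbb L+s\mathbf D_{\mathcal C})\tilde{\mathbf v}$, whose imaginary part is nonnegative. This proves (16).

Now let $\nu\ge2\Omega$. The maximum $U=\max_j|u_j|$ is attained at a generator. Its row in (15), together with (2), gives $\nu^2U\le\nu^2+2\Omega^2U$, so $U\le2$. Row $g$ of (6) reads $s(sm_g+d_g)x_g=sd_g+(\mathbb L\mathbf u)_g$. Therefore

$$
|x_g|\le\frac{d_g}{|d_g+\mathrm i\nu m_g|}+\frac{4\Omega^2}{\nu^2}. \tag{19}
$$

It follows that $\int_{|\nu|\ge2\Omega}|x_g|^2\,\mathrm d\nu\le2\pi d_g/m_g+8\Omega/3$. Multiplying by $m_g/(\pi d_\Sigma)$ and using $m_g\le d_g/\gamma$ gives (18). ∎

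The next lemma is the main estimate.

**Lemma 2.** *Let $0<\alpha<1$, $p=2/(1-\alpha)$ and $0<\psi<\pi/2$. Set*

$$
h=\max_{\beta\ge0,\,k}\frac{\mathrm{Re}\big[e^{-\mathrm i\psi}\cosh(\alpha\beta+\mathrm ik)\big]}{\cosh\beta}
=\max_{\beta\ge0}\frac{\sqrt{\cosh^2\alpha\beta-\sin^2\psi}}{\cosh\beta}. \tag{20}
$$

*For every complex symmetric $\mathbf T$ satisfying (16) and every $\mathbf u\in\mathbb C^{\mathcal G}$,*

$$
\mathrm{Re}\Big[e^{-\mathrm i\psi}\sum_{j,l}T_{jl}\,u_l\,\bar u_j|u_j|^{p-2}\Big]\le h\sum_j\mathbb L_{jj}|u_j|^p . \tag{21}
$$

*Proof.* We first find a single number $w=-\mathrm ire^{\mathrm i\psi}$, with $r>0$, such that

$$
|e^{\alpha\beta}-w|+|e^{-\alpha\beta}-w|\le2h\cosh\beta\qquad\text{for all real }\beta. \tag{22}
$$

By symmetry it suffices to treat $\beta\ge0$. Put $\sigma=\sin\psi$ and $y=\cosh\alpha\beta$, and regard $R=h\cosh\beta$ as a function of $y\ge1$. Its derivative $h\sinh\beta/(\alpha\sinh\alpha\beta)$ increases with $\beta$, because $t\coth t$ is increasing. Thus $R$ is convex.

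The maximum in (20) is attained because $\alpha<1$. Hence $R(y)\ge\sqrt{y^2-\sigma^2}$, with equality at some $y_*\ge1$. If $y_*>1$, the two sides have the same derivative at $y_*$. If $y_*=1$, the right derivative of $R$ is at least that of the square root. In both cases, convexity gives

$$
R(y)\ge\frac{yy_*-\sigma^2}{\sqrt{y_*^2-\sigma^2}}>0\qquad\text{for all }y\ge1 .
$$

Choose $r=\sigma/y_*$. Then $\mathrm{Re}\,w=\sigma^2/y_*$ and $(\mathrm{Im}\,w)^2=\sigma^2(1-\sigma^2)/y_*^2$.

Inequality (22) says that $w$ lies in the filled ellipse with foci $e^{\pm\alpha\beta}$ and semi-major axis $R$. This ellipse has center $y$ and squared semi-minor axis $R^2-y^2+1\ge1-\sigma^2$. The two lower bounds on $R$ yield

$$
\frac{(y-\mathrm{Re}\,w)^2}{R^2}+\frac{(\mathrm{Im}\,w)^2}{R^2-y^2+1}\le\frac{y_*^2-\sigma^2}{y_*^2}+\frac{\sigma^2}{y_*^2}=1 .
$$

This proves (22).

To prove (21), discard the indices with $u_j=0$. Set $v_j=u_j|u_j|^{p/2-1}$ and $\beta_{jl}=\ln(|v_j|/|v_l|)$. The double sum in (21) becomes

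$$
S=\sum_{j,l}T_{jl}\,\bar v_jv_l\,e^{\alpha\beta_{jl}} .
$$

By (16), $\mathrm{Re}[e^{-\mathrm i\psi}w\,\mathbf v^*\mathbf T\mathbf v]=r\,\mathrm{Im}(\mathbf v^*\mathbf T\mathbf v)\le0$. Therefore

$$
\mathrm{Re}[e^{-\mathrm i\psi}S]\le|S-w\,\mathbf v^*\mathbf T\mathbf v|\le\sum_{j,l}|T_{jl}|\,|v_j||v_l|\,\big|e^{\alpha\beta_{jl}}-w\big| .
$$

Average the terms $(j,l)$ and $(l,j)$ and apply (22). The last sum is at most

$$
h\sum_{j,l}|T_{jl}|\,|v_j||v_l|\cosh\beta_{jl}=h\sum_{j,l}|T_{jl}|\,\frac{|v_j|^2+|v_l|^2}{2}\le h\sum_j\mathbb L_{jj}|u_j|^p .\qquad∎
$$

**Proposition IV.2.** *Let $0<\alpha<1$ satisfy $\kappa:=Q^2F(\alpha)<1$. For every generator of an admissible grid,*

$$
\rho_g(0)\le\frac{6Q(1+16Q^2)}{(1-\kappa)^2}\,\mu_g^{\alpha}+(2+Q)\frac{d_g}{d_\Sigma}. \tag{23}
$$

*Proof.* Fix $\nu>0$ and choose $\psi\in(0,\pi/2)$ with $\tan\psi=2\nu/\gamma$. Take $p$ and $h$ as in Lemma 2.

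All the points (10) satisfy $\mathrm{Re}\,\lambda\ge0$ and $(\mathrm{Im}\,\lambda)^2\le F(\alpha)\,\mathrm{Re}\,\lambda$. Completing a square gives

$$
0\le h-\cos\psi=\max_{\beta,k}\big(-\mathrm{Re}\,\lambda\,\cos\psi-\mathrm{Im}\,\lambda\,\sin\psi\big)\le\frac{F(\alpha)\sin^2\psi}{4\cos\psi}=\frac{\kappa\nu^2\cos\psi}{\Omega^2}. \tag{24}
$$

Multiply (17) by $e^{-\mathrm i\psi}\bar u_j|u_j|^{p-2}$, sum over $\mathcal G$ and take real parts. By Lemma 2,

$$
\sum_{j\in\mathcal G}\big[\nu d_j\sin\psi-\nu^2m_j\cos\psi-(h-\cos\psi)\mathbb L_{jj}\big]|u_j|^p\le\nu^2\sum_{j\in\mathcal G}m_j|u_j|^{p-1}.
$$

We have $\nu\gamma\sin\psi=2\nu^2\cos\psi$. By (2) and (24), the bracket is therefore at least $(1-\kappa)\nu^2m_j\cos\psi$. Hölder's inequality now gives

$$
\Big(\sum_{j\in\mathcal G}m_j|u_j|^p\Big)^{1/p}\le\frac{m_\Sigma^{1/p}}{(1-\kappa)\cos\psi}.
$$

Keeping only the term $j=g$ and using $2/p=1-\alpha$, we obtain

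$$
|u_g|^2\le\frac{1+4\nu^2/\gamma^2}{(1-\kappa)^2}\,\mu_g^{\alpha-1}.
$$

The right-hand side is at least $1$, so $|x_g|^2=|1-u_g|^2$ is at most four times that bound. Insert this in (18), and use $\nu\le2\Omega$, $m_g/d_\Sigma\le\mu_g/\gamma$ and $16/\pi<6$. ∎

*Proof of the upper bounds (13) and (14).* For $\delta<1/e$, take $\alpha=\alpha_*[1-1/\ln(1/\delta)]$. Then $\delta^\alpha\le e\,\delta^{\alpha_*}$. Since $F(\alpha)/\alpha^2$ is nondecreasing and $Q^2F(\alpha_*)\le1$, we have $\kappa\le(\alpha/\alpha_*)^2$. Thus $1-\kappa\ge1/\ln(1/\delta)$.

Proposition IV.2 gives $\rho_g(0)\le C\delta^{\alpha_*}\ln^2(1/\delta)$. The upper bound in (13) follows from (8).

The Schur complement of $\mathbb L$ is the Laplacian of a connected graph with nonnegative weights, and its diagonal entries do not exceed those of $\mathbb L$ [10]. The Kron-reduced grid is therefore admissible, with the same $\delta_g$, and its $\rho_g(0)$ obeys the same bound. For both grids, $Z_{gg}(1/\tau_0)$ lies in the interval (9), whose length is at most $\Omega^2\tau_0^3/m_g$. Equation (7) then gives (14). ∎

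### C. Typical generators and two-dimensional grids

The rate $\delta^{\alpha_*}$ is slow for weakly damped machines. The next two results give conditions under which the agreement is much better.

**Proposition IV.3.** *For every admissible grid and every $\tau_0\ge0$,*

$$
\frac1n\sum_{g\in\mathcal G}|\varepsilon_g|\le\frac{3(1+Q)}{n}. \tag{25}
$$

*Proof.* Multiply (6) by $\mathbf x^*$ and take imaginary parts. This gives $\sum_jd_j|x_j|^2=\mathrm{Re}\sum_jd_jx_j$. By the Cauchy–Schwarz inequality,

$$
\sum_jd_j|x_j|^2\le d_\Sigma . \tag{26}
$$

Hence $\sum_gm_g|x_g|^2\le d_\Sigma/\gamma$. Summing (18) over the generators yields $\sum_g\rho_g(0)\le4Q/\pi+2+Q$. Conclude with (8) and $\sum_g\mu_g=1$. ∎

**Proposition IV.4.** *Consider an admissible grid with $\mathbb L_{jj}\le\Lambda d_j$ at every node. Suppose that, for every integer $r\ge0$, the nodes within $r$ lines of generator $g$ have total damping at most $K(1+r)^2d_g$. Then $|\varepsilon_g|\le C\delta_g$ for all $\tau_0\ge0$, where $C$ depends only on $\gamma$, $\Omega$, $\Lambda$ and $K$.*

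*Proof.* We use exponential weights in the manner of Combes and Thomas [15]. Let $r_j$ be the graph distance from $g$ to $j$. Define $a>0$ by $\sinh a=\nu/(2\Lambda)$, and set $W_j=e^{-ar_j}$ and $v_j=W_ju_j$.

Multiply row $j$ of (15) by $W_j^2\bar u_j$, sum over all nodes and take imaginary parts. The damping contributes $\nu\sum_jd_j|v_j|^2$. The contribution of $\mathbb L$ has modulus at most

$$
\frac12\sum_{j,l}b_{jl}|v_j||v_l|\,\Big|\frac{W_j}{W_l}-\frac{W_l}{W_j}\Big|\le\sinh a\sum_j\mathbb L_{jj}|v_j|^2\le\frac\nu2\sum_jd_j|v_j|^2 .
$$

The right-hand side of (15) contributes at most $(\nu^2/\gamma)\sum_jd_jW_j|v_j|$. The Cauchy–Schwarz inequality therefore gives

$$
d_g|u_g|^2\le\sum_jd_j|v_j|^2\le\frac{4\nu^2}{\gamma^2}\sum_jd_jW_j^2 .
$$

With $q=e^{-2a}$, the growth condition implies

$$
\sum_jd_jW_j^2\le Kd_g(1-q)\sum_{r\ge0}(1+r)^2q^r\le\frac{2Kd_g}{(1-q)^2}\le2Kd_g\Big(1+\frac\Lambda\nu\Big)^2 .
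$$

Thus $|u_g|^2\le8K(\nu+\Lambda)^2/\gamma^2$, and $|x_g|\le C$ for $\nu\le2\Omega$. Equations (18) and (8) finish the proof. ∎

## V. Worst-Case Networks

Each network constructed in the proofs below has a single consumer $o$, and all its generators have $d_j=\gamma m_j$. Subtracting the homogeneous response from $\mathbf x$ turns (6) into

$$
\mathbf y=\mathbf x-\frac{\gamma}{\gamma+s}\mathbf 1,\qquad (s^2\mathbf M+s\mathbf D+\mathbb L)\,\mathbf y=\frac{s^2d_o}{\gamma+s}\,\hat e^o . \tag{27}
$$

### A. Tapered chains and trees

Fix $\beta,\eta>0$. Consider a path with nodes $0,\dots,N$, in which the line between $\ell-1$ and $\ell$ has weight $b_\ell=e^{2\beta\ell}$. Nodes $0,\dots,N-1$ are generators with

$$
m_\ell=\mathbb L_{\ell\ell}/\Omega^2,\qquad d_\ell=\gamma m_\ell .
$$

Node $o=N$ is a consumer with $d_N=\eta\gamma m_\Sigma$. This grid is admissible. The noise acts on generator $0$.

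**Proposition V.1.** *Let $0<\alpha<1$ and $\beta>0$ satisfy $f(\alpha,\beta)=Q^{-2}$, and fix $\eta>0$ and $\tau_0\ge0$. For all large $N$,*

$$
\delta_0=\mu_0\asymp e^{-2\beta N},\qquad \varepsilon_0\ge c\,N^{-1/2}e^{-2\alpha\beta N}, \tag{28}
$$

*with constants independent of $N$.*

*Proof.* The inertia $m_0$ does not depend on $N$, while $m_\Sigma\asymp d_\Sigma\asymp d_N\asymp b_N=e^{2\beta N}$. This gives the first claim.

We next identify the least attenuated frequency. Let $k_*\in(0,\pi)$ attain the maximum in (11). The point $\lambda=\lambda(\alpha,\beta,k_*)$ has negative imaginary part and satisfies $(\mathrm{Im}\,\lambda)^2=Q^{-2}\,\mathrm{Re}\,\lambda$. Hence $\lambda=(\nu_*^2-\mathrm i\gamma\nu_*)/\Omega^2$ for some $\nu_*>0$.

For $\nu$ near $\nu_*$, define $z$ and $\zeta$ by

$$
z=1-\frac{\nu^2-\mathrm i\gamma\nu}{\Omega^2},\qquad\cosh\zeta=z\cosh\beta,\qquad\zeta(\nu_*)=\alpha\beta+\mathrm ik_* .
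$$

Since $\sinh\zeta(\nu_*)\ne0$, the function $\zeta$ is analytic near $\nu_*$.

Its real part has a local minimum at $\nu_*$. Indeed, put $\alpha'=\mathrm{Re}\,\zeta(\nu)/\beta$. The point $\lambda(\alpha',\beta,\mathrm{Im}\,\zeta)=1-z$ shows that $f(\alpha',\beta)\ge Q^{-2}$, and so $\alpha'\ge\alpha$. Consequently,

$$
\mathrm{Re}\,\zeta(\nu)\le\alpha\beta+C/N\qquad\text{for }|\nu-\nu_*|\le N^{-1/2}. \tag{29}
$$

The generator rows of (27) read $y_1=zy_0$ and

$$
e^{-\beta}y_{\ell-1}+e^{\beta}y_{\ell+1}=2z\cosh\beta\;y_\ell,\qquad1\le\ell\le N-1 .
$$

Their solution is

$$
y_\ell=y_0\,e^{-\beta\ell}\big(a_+e^{\zeta\ell}+a_-e^{-\zeta\ell}\big),\qquad 0\le\ell\le N,
$$

where $a_++a_-=1$ and $a_+e^\zeta+a_-e^{-\zeta}=ze^\beta$. These coefficients do not depend on $N$ and are bounded near $\nu_*$. On the interval (29), we thus have

$$
|y_{N-1}|+|y_N|\le C\,|y_0|\,e^{-(1-\alpha)\beta N}.
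$$

The consumer row of (27) is

$$
(sd_N+b_N)y_N-b_Ny_{N-1}=\frac{s^2d_N}{\gamma+s}.
$$

As $d_N\asymp b_N$, it forces $|y_{N-1}|+|y_N|\ge c$. Hence $|x_0|\ge|y_0|-1\ge c\,e^{(1-\alpha)\beta N}$ on that interval, for large $N$.

Restricting the integral (7) to the interval gives $\rho_0(\tau_0)\ge cN^{-1/2}e^{-2\alpha\beta N}$. The term subtracted in (8) is at most $\mu_0$, which is of smaller order because $\alpha<1$. ∎

*Proof of the lower bounds in Proposition IV.1 and Corollary 1.* Suppose first that $Q>1/\sqrt2$. Take $\alpha=\alpha_*$ and $\eta=1$, and let $\beta$ maximize $f(\alpha_*,\cdot)$. Choose the smallest $N$ with $\mu_0\le\delta$. Then $e^{-2\beta N}\asymp\delta$, and (28) gives the lower bound in (13).

If $Q\le1/\sqrt2$, take two generators with inertias $m_g=\delta$ and $1-\delta$, both with ratio $\gamma$. Connect each to one consumer of damping $\gamma$, and let the line weights tend to zero. The grid is eventually admissible, and $x_g\to\gamma/(\gamma+\mathrm i\nu)$ for $\nu\neq0$. The bounds (19) and (26) justify dominated convergence in (7), so

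$$
\varepsilon_g\to\frac{\delta}{2+2\gamma\tau_0}-\frac{\delta}{1+2\gamma\tau_0}.
$$

Hence $\mathcal E(\delta)\ge c\,\delta$.

In both examples the Kron-reduced grid has a uniform ratio, so (4) is exact for it. It also has the same $m_\Sigma$ as the full grid. The left-hand side of (14) therefore tends, as $\tau_0\to0$, to the value of $|\varepsilon_g|$ at $\tau_0=0$. This proves the last claim of Corollary 1. ∎

*Remark 4: Machines of very different sizes are not needed. Split generator $\ell$ into $\lceil m_\ell/m_0\rceil$ identical copies, and divide each line equally among all pairs of copies of its endpoints. The solution of (6) is constant on each layer, so $\varepsilon_0$ is unchanged. All inertias now lie in $[m_0/2,m_0]$, and $n\asymp1/\mu_0$.*

*Remark 5: If $e^{2\beta}$ is an integer, the chain similarly unfolds into a tree with that branching number, identical lines, and consumers at the leaves. For branching number nine, the exponent in (28) is asymptotic to $\sqrt{10}/(2Q\ln3)\approx1.4392/Q$ as $Q\to\infty$. A bounded-degree tree is thus very nearly the worst grid.*

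*Remark 6: The first term of $\varepsilon_g$ in (8) is proportional to the variance of $\omega_{\rm av}$. The second is the same quantity for one aggregate machine with parameters $m_\Sigma$ and $d_\Sigma$. For noise on generator $0$ of the grids in Remark 4, the aggregate machine therefore underestimates this variance by a factor of at least $c\,n^{1-\alpha}/\sqrt{\ln n}$. This holds for every fixed $\eta>0$, however small.*

### B. Stars

The average bound (25) is also of the right order.

**Proposition V.2.** *There are absolute constants $c,Q_0>0$ with the following property. For $Q\ge Q_0$ and every $n\ge Q$, some admissible grid with $n$ identical generators satisfies $n^{-1}\sum_g|\varepsilon_g|\ge cQ/n$ at $\tau_0=0$.*

*Proof.* Give generators $j=1,\dots,n$ the parameters $m_j=1$ and $d_j=\gamma$. Join generator $j$ to a central consumer $o$ by a line of weight $\Omega^2j/n$, and set $d_o=n\Omega$.

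Assume $Q\ge8$ and consider frequencies with $t=\nu^2/\Omega^2\in[1/4,3/4]$. Put $a=\sqrt t/Q$ and $G(r)=1/(r-t+\mathrm ia)$. The generator rows of (27) give

$$
y_j=H_jy_o,\qquad H_j=\frac jn\,G\Big(\frac jn\Big)=1+(t-\mathrm ia)\,G\Big(\frac jn\Big).
$$

The sum of all rows gives

$$
y_o=\frac{s}{\gamma+s}\Big[1+\frac{\gamma+s}{\Omega}\cdot\frac1n\sum_jH_j\Big]^{-1}.
$$

We have $|\int_0^1G\,\mathrm dr|\le\ln3+\pi$. The Riemann sum $n^{-1}\sum_jG(j/n)$ differs from this integral by at most $n^{-1}\int_0^1|G'|\,\mathrm dr\le\pi/(na)\le2\pi$. Hence $|n^{-1}\sum_jH_j|\le C$ and $|y_o|\ge c$.

At least $n/Q$ indices satisfy $|j/n-t|\le1/Q$, and each of them has $|H_j|\ge Q/12$. Since $|x_j|\ge|y_j|-1$, we obtain $\sum_{j=1}^n|x_j|^2\ge cnQ$ for large $Q$.

This holds on a frequency interval of length at least $\Omega/3$, and $d_\Sigma\le2n\Omega$. By (7) and (8), $\sum_g\varepsilon_g\ge cQ-1$ at $\tau_0=0$. Taking $Q_0$ large completes the proof. ∎

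*Remark 7: With $n=\lceil Q\rceil$, the average error stays bounded away from zero as $n\to\infty$. Size alone therefore does not make the homogeneous theory accurate, and a restriction such as (2) is needed.*

## VI. Conclusion

We have determined how far the homogeneous formula of Ref. [7] extends to linearized, lossless grids satisfying (2), for noise on a generator with fixed correlation time. Its error comes entirely from the fluctuations of the mean frequency. Summed over all generators, the error is bounded independently of grid size. This explains why the agreement observed by Tyloo and Jacquod is typical of large grids.

At an individual generator, the worst-case error decays with the exponent $\alpha_*(Q)$, and the same holds for Kron reduction in the limit of short correlation time. For weakly damped machines this exponent is far below $1$, and one inertialess consumer is enough to attain it.

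The two bounds in (13) differ by a power of $\ln(1/\delta)$, which we have not removed. Our constants are not optimized, and we do not claim that they certify the accuracy seen on a grid as small as the IEEE 118-Bus case. For a given grid, (7) and (8) provide the exact error. Noise on consumers, line losses and nonlinear effects are not covered.
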